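# Finitely Many Population Moments Cannot Replace Public Records in Distribution-Free Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A few public records remove many obstacles to differential privacy (DP). Cao, Bi and Zhang obtain part of this benefit from a public second-moment matrix and suggest exploring other public statistics. We determine what population expectations can contribute. Before seeing its private sample, a learner receives the exact expectations of $k$ arbitrary functions, chosen adaptively and at random. We prove that, after a random contamination of the population with mass at most $\gamma$, these real numbers carry $O(3^k\log(2k/\gamma))$ bits outside an event of small constant probability. The bound is $O(k\log(2k/\gamma))$ without adaptivity. Consequently, under approximate DP with negligible $\delta$, a binary class is agnostically learnable from finitely many expectations exactly when it is learnable from none, that is, when its Littlestone dimension is finite. Public records, in contrast, suffice for every VC class. Under Gaussian DP, learning halfspaces on a grid of side $N$ takes $\Theta(\log\log N)$ adaptive expectations when all other parameters, including a sufficiently large private sample size, are fixed. Under the same privacy notion, no finite number of expectations removes the dependence on the condition number when whitening Gaussians with a fixed positive level of contamination.

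## 1 Introduction

Privacy makes some elementary tasks impossible. A binary class is learnable under approximate DP only if its Littlestone dimension is finite (Alon, Livni, Malliaris and Moran, 2019), which excludes thresholds on the line. Under Gaussian DP (GDP; Dong, Roth and Su, 2022), even a Gaussian covariance cannot be estimated without a prior bound. Public records remove both obstacles. A bounded number of them makes every VC class learnable (Alon, Bassily and Moran, 2019), and $d+1$ of them localize a $d$-dimensional Gaussian (Bie, Kamath and Singhal, 2022). The limits of public records are studied by Bassily et al. (2020), Ben-David et al. (2023) and Ullah et al. (2024).

Data holders, however, publish averages more readily than records. Cao, Bi and Zhang (2026) propose public-moment-guided truncation (PMT), which whitens sub-Gaussian private data by a public second-moment estimate and then fits ridge or logistic regression. They note that the matrix alone is enough for their method, and they leave other public statistics to future work.

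Standard arguments do not bound the value of such statistics. One real number can encode an entire distribution, and an unbounded function can magnify any part of the domain. Statistical-query lower bounds (Kearns, 1998) depend on an error in each answer, and here there is none. The closest results concern sparse recovery. Do Ba et al. (2010) and Kunsch, Novak and Wnuk (2024) treat perturbations that are small in $\ell_1$, but only for nonadaptive measurements. Price and Woodruff (2013) prove a $\log\log N$ bound for adaptive measurements, using Gaussian noise that is small in $\ell_2$. That noise is signed and has $\ell_1$ norm of order $\sqrt N$, so it cannot perturb a probability distribution.

In this paper we use a positive stable perturbation, which has small total mass and withstands adaptive queries. The contributions are as follows.

* **Information in exact statistics.** We bound the information in exact, adaptive, randomized expectation queries to a slightly contaminated population. The bound does not depend on the domain or on the functions queried (Theorem 3.1).

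* **Removal and characterization.** For bounded losses and models closed under mixing, $k$ statistics chosen without the private data can be exchanged for private records, at a controlled privacy cost. At fixed accuracy and privacy level, the exchange takes $O(k\log(2kn))$ records without adaptivity and $O(3^k\log(2kn))$ with it (Theorem 4.1). The Littlestone characterization follows (Theorem 4.2).

* **Matching rates.** Exponential growth in $k$ is unavoidable. On a domain of size $N$, $O(\log\log N)$ adaptive statistics simulate one public record to any fixed accuracy (Theorem 3.2). This order is optimal for GDP learning of halfspaces (Theorem 5.2).

* **Consequences for whitening.** We give a GDP trade-off between condition number, contamination, private records and public statistics. When contamination is inversely proportional to a large condition number, the second-moment matrix has the smallest possible order of size among nonadaptive summaries (Corollary 5.1).

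## 2 Preliminaries and Motivation

Throughout, $c$ and $C$ are positive constants, absolute unless stated otherwise. All algorithms are measurable.

### 2.1 Background of Privacy

Two datasets are neighbors if they differ in one record.

**Definition 2.1 (DP and GDP).** A mechanism $A$ is $(\epsilon,\delta)$-DP if $\mathbb P(A(S)\in O)\le e^\epsilon\,\mathbb P(A(S')\in O)+\delta$ for all neighbors $S,S'$ and events $O$. It is $\mu$-GDP if the right side can be replaced by $\Phi(\Phi^{-1}(\mathbb P(A(S')\in O))+\mu)$, where $\Phi$ is the standard normal distribution function.

Given a loss with values in $[0,1]$ and a benchmark class $H$, a learner is *$\alpha$-accurate* on a model $\mathcal P$ if, for every $P\in\mathcal P$, its excess risk over $H$ is at most $\alpha$ with probability at least $1-\alpha$. Its output need not lie in $H$. For binary classes we use the zero-one loss. The *agnostic* model contains all distributions, and the *realizable* model contains those labeled by a member of $H$.

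The Littlestone dimension $\operatorname{Ldim}(H)$ is the largest depth of a complete binary tree, with points at its internal nodes and labels $0,1$ on their outgoing edges, in which every root-to-leaf path is consistent with a member of $H$.

**Theorem 2.1 (Known results).**

1. (Alon, Livni, Malliaris and Moran, 2019.) A $1/16$-accurate realizable learner that uses $n$ records and is $(0.1,\,c/(n^2\log n))$-DP has $n\ge c\log^*\operatorname{Ldim}(H)$.
2. (Bun, Livni and Moran, 2020; Alon et al., 2020.) If $\operatorname{Ldim}(H)<\infty$, then for fixed $\alpha,\epsilon$ there are $\alpha$-accurate $(\epsilon,\delta)$-DP agnostic learners with sample size polynomial in $\log(1/\delta)$.
3. (Alon, Bassily and Moran, 2019.) A class of VC dimension $v$ has an $\alpha$-accurate $(\epsilon,0)$-DP agnostic learner that uses $O(v\alpha^{-1}\log(1/\alpha))$ unlabeled public records. Its private sample size depends only on $v,\alpha,\epsilon$.

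### 2.2 Problems and Motivation

Each record has a *visible part* $x$, which may be its covariate or the entire record.

**Definition 2.2 (Public statistics).** A *query strategy* has $r$ rounds. In round $i$ it chooses $k_i\ge1$ real functions $\phi$, using its coins and the earlier answers, and receives the exact values $\mathbb E_P\phi(x)$. Its transcript $T(P)$ consists of the coins and the answers. Put

$$k=\sum_{i=1}^r k_i,\qquad W=\prod_{i=1}^r(1+2k_i).$$

Thus $W=2k+1$ for one round, and always $W\le3^k$. An *assisted procedure* is a query strategy followed by a mechanism $A(T,S)$, where $S\sim P^n$ is independent of $T$. Privacy in $S$ is required for every value of $T$.

A procedure specified only for feasible answers is extended by zero queries and a constant output. Our lower bounds use finitely many distributions and their mixtures. We assume that the queries are integrable under these, which is automatic when their supports are finite.

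**Remark 2.1.** The definition covers any method whose guarantee needs only that the published values be close to the population values. Exact averages of a finite sample are different: the average of $(m+1)^x$ over $m$ integer records discloses all of them. Section 4.3 treats ordinary sample moments separately.

**Definition 2.3 (Closure under mixing).** A model $\mathcal P$ is *closed under mixing* if the following holds. For every $P\in\mathcal P$, every finite mixture $Q$ of members of $\mathcal P$ and every $t\in[0,1]$, there is a $Q'$ with the same law of $x$ as $Q$ such that $(1-t)P+tQ'\in\mathcal P$.

Every convex model has this property. So does a realizable or well-specified regression model with unrestricted covariate law, when only covariates are visible: label the covariates of $Q$ by the conditional law used in $P$.

Our first question compares statistics with records.

> *Can finitely many population statistics make a problem privately learnable, as public records do?*

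Our second asks for the rate of exchange.

> *How many statistics does it take to do the work of one public record?*

## 3 Information in Public Statistics

Subsection 3.1 bounds what statistics reveal. Subsection 3.2 shows that the form of the bound is correct. All proofs are in the appendices.

### 3.1 Guessing the Statistics

Let $\rho$ be a probability distribution with full support on a finite set $\Theta$, and let $0<\sigma\le1$. Define a random vector $Z\in\mathbb R^\Theta$ by

$$Z_\vartheta=\frac{\sigma\rho(\vartheta)^2}{G_\vartheta^2},\qquad G_\vartheta\overset{i.i.d.}{\sim}\mathcal N(0,1).\tag{1}$$

Its total mass $|Z|=\sum_\vartheta Z_\vartheta$ has the law of $\sigma/G^2$ with $G\sim\mathcal N(0,1)$, however large $\Theta$ is.

**Lemma 3.1 (Adaptive linear measurements).** Draw $\theta\sim\rho$ independently of $Z$, and let $e_\theta$ be the corresponding coordinate vector. A deterministic algorithm makes exact linear measurements of $e_\theta+Z$, in adaptive rounds of sizes $K_1,\dots,K_r$, with $K=\sum_iK_i\le|\Theta|$. Let $y$ be its answers. For every $\eta\in(0,1)$ there are an event $\mathcal E_0$ of probability at least $1-\eta$ and a probability distribution $\Lambda$ such that, for every $\theta$ and every set $F$,

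$$\mathbb P(y\in F,\ \mathcal E_0\mid\theta)\le\Big(\frac{128K^4}{\sigma\eta^2}\Big)^{\frac12\left(\prod_i(1+2K_i)-1\right)}\Lambda(F).$$

As in Price and Woodruff (2013), the information gained so far limits the signal in the next measurement. The new difficulty is that the algorithm might locate and amplify atoms of the noise. We show that the normalized answers have a bounded density under *every* shift of $Z$. The Mecke formula then lets us treat each noise atom as one more shift.

**Theorem 3.1 (Guessing public statistics).** Let $(P_\theta)$ be a finite family of distributions, let $\theta$ follow any prior, and let $\gamma,\eta\in(0,1)$. For every query strategy there are

* a random weight $t\le\gamma$ and a random mixture $Q$ of the family, jointly independent of $\theta$ and of the strategy's coins,
* an event $\mathcal E$ of probability at least $1-\eta$, and
* a fixed probability distribution $\Lambda$ on transcripts,

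such that $T=T((1-t)P_\theta+tQ)$ satisfies, for every $\theta$ and every set $F$,

$$\mathbb P(T\in F,\ \mathcal E\mid\theta)\le B\,\Lambda(F),\qquad B=\Big(\frac{(14k/\eta)^4}{\gamma}\Big)^{W}.\tag{2}$$

In the terminology of Dwork et al. (2015), the approximate max-information between $\theta$ and $T$ is at most $\log B$. About $B$ blind guesses from $\Lambda$ can therefore stand in for the true statistics.

**Remark 3.1.** Take $\rho$ uniform on $N$ points in Lemma 3.1. It follows that $\Omega(\log\log N)$ adaptive randomized measurements are needed to locate the dominant coordinate of a nonnegative vector. This holds even if the other coordinates carry an arbitrarily small fixed fraction of the $\ell_1$ mass. We know of no earlier adaptive lower bound that grows with $N$ under this promise.

### 3.2 Drawing a Record from Statistics

**Theorem 3.2 (Sampling from statistics).** Let $N\ge3$, $r\ge1$ and $\eta\in(0,1)$. There is an $r$-round strategy with at most $C_\eta\,r(\log N)^{1/r}$ queries whose output has law within total variation $\eta$ of $P$, for every distribution $P$ on $N$ points.

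The construction combines the exponential scaling used in $\ell_p$ sampling (see Jayaram and Woodruff, 2018) with the adaptive search of Indyk, Price and Woodruff (2011).

## 4 Application to Distribution-free Learning

### 4.1 Algorithm

The following algorithm guesses the statistics repeatedly and selects among the results by the random stopping rule of Liu and Talwar (2019).

> **Algorithm 1: Learning with Guessed Statistics**
>
> 1. **Input:** disjoint private samples $S,S_1$ of sizes $n,n_1$; a mechanism $A$; a transcript distribution $\Lambda$; parameters $J_0,\epsilon$.
> 2. **Number of trials:** draw $J\in\{1,2,\dots\}$ from the geometric distribution with mean $J_0$.
> 3. **Guess and learn:** for $j\le J$, draw $T_j\sim\Lambda$ and compute $h_j=A(T_j,S)$.
> 4. **Score:** add Laplace noise of scale $1/(\epsilon n_1)$ to the empirical risk of each $h_j$ on $S_1$.
> 5. **Output:** the $h_j$ with the smallest score.

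### 4.2 Theoretical Analysis

**Theorem 4.1 (Removing public statistics).** Let the sets of records and outputs be finite, let the loss lie in $[0,1]$, and let $\mathcal P$ be closed under mixing. Suppose that an assisted procedure with $n\ge1$ private records is $\alpha$-accurate on $\mathcal P$, where $\alpha\le1/4$. Put $L=W\log(kn/\alpha)$. Then there is a $2\alpha$-accurate learner on $\mathcal P$ that uses no public information and has the following guarantees.

**1. DP.** If the procedure is $(\epsilon,\delta)$-DP with $\epsilon\le1$, the learner is $(3\epsilon,e^{CL}\delta)$-DP. Its sample size is at most

$$n+CL\Big(\frac1{\alpha^2}+\frac1{\alpha\epsilon}\Big).$$

**2. GDP.** If the procedure is $\mu$-GDP with $\mu\le1$, the learner is $\mu$-GDP. Its sample size is at most $e^{CL}/\mu$.

The bounds do not depend on the sizes of the finite sets, so they hold uniformly over the finite restrictions of an infinite problem. The proof uses the minimax theorem and gives no bound on running time.

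Call a problem *learnable from public statistics* if, for all $\alpha,\epsilon>0$, there is a finite $k$ with the following property. For all large $n$, some assisted procedure with at most $k$ queries is $\alpha$-accurate and $(\epsilon,\delta_n)$-DP, where $\delta_n=n^{-\omega(1)}$.

**Theorem 4.2 (Characterization).** For a binary class $H$, the following are equivalent.

1. $H$ is agnostically learnable from public statistics of covariates and labels.
2. $H$ is learnable in the realizable model from public statistics of covariates.
3. $\operatorname{Ldim}(H)<\infty$.

Finitely many expectations thus add no class to those learnable without help, whereas public records add every VC class.

**Remark 4.1.** Closure under mixing cannot be dropped. Consider realizable thresholds $y=\mathbf 1\{x\le\theta\}$ on $\mathbb N$, with labels visible. From the single statistic $v=\mathbb E[y\alpha^{-x}]$, output the threshold $\lceil\log_{1/\alpha}v\rceil$, or the zero classifier if $v=0$. This threshold is at most $\theta$, and its error is at most $\alpha$ by Markov's inequality.

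### 4.3 Logistic Regression and Sample Moments

The logistic guarantees of Cao, Bi and Zhang (2026) assume a curvature bound and a good starting point. Publishing further covariate moments cannot make all such assumptions unnecessary.

**Corollary 4.1 (Logistic regression).** Consider well-specified logistic regression with covariate $(1,x)$, where $x\in[0,1]$ has an arbitrary law and the coefficients are unrestricted. For excess misclassification error, this problem is not learnable from public statistics of covariates.

The obstacle also applies to ordinary sample moments once the public sample is large.

**Proposition 4.1 (Sample moments).** Consider realizable thresholds on $[0,1]$. The learner is given the first $k$ sample moments of $m$ independent public covariates.

1. If $C\le m\le k$, a $1/40$-accurate $(0.1,0)$-DP learner exists.
2. If $m\ge\max\{4k,40\}$, there is no $n$ for which a $1/40$-accurate $(0.1,\,c/(n^2\log n))$-DP learner exists.

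So computing the same moments from more records can destroy learnability. The case $k=2$ of the second statement concerns the public second-moment matrix of $(1,x)$.

## 5 Application to Gaussian Differential Privacy

### 5.1 Lower Bound and Matching Rates

The next result adds public statistics to the packing argument for concentrated privacy (Bun and Steinke, 2016).

**Theorem 5.1 (Packing with public statistics).** Let $\theta\sim\rho$ index a finite family $(P_\theta)$, and let $\gamma\in(0,1)$. Let $O_\theta$ be sets of outputs such that $\rho\{\theta:h\in O_\theta\}\le p$ for every $h$. Consider a $\mu$-GDP assisted procedure with $n$ private records. Suppose that, for every $\theta$, every $t\le\gamma$ and every mixture $Q$ of the family, its output lies in $O_\theta$ with probability at least $3/4$ when the queries are answered under $(1-t)P_\theta+tQ$. The law of the private sample may depend on $(\theta,t,Q)$ in any way. Then

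$$\log(1/p)\le n^2\mu^2+CW\log(2k/\gamma).\tag{3}$$

Suppose instead that the queries may depend on the private sample, and that the output is $\mu$-GDP for each fixed population answering them. Then

$$\log(1/p)\le CW\big(n^2\mu^2+\log(2k/\gamma)\big).\tag{4}$$

**Theorem 5.2 (Number of statistics).** Every $1/8$-accurate $\mu$-GDP assisted procedure for the realizable model of $H$, with covariates visible, satisfies

$$\operatorname{Ldim}(H)\le8n^2\mu^2+CW\log(2k).\tag{5}$$

Now fix $d\ge1$, $\alpha\le1/8$, $\mu>0$ and $n\ge n_0(d,\alpha,\mu)$. Let $k_r^*(N)$ be the least number of covariate statistics, in at most $r$ rounds, with which a $\mu$-GDP assisted procedure is $\alpha$-accurate for realizable halfspaces on $\{1,\dots,N\}^d$. For large $N$ and $1\le r\le\log\log N$,

$$c\,r\Big(\frac{\log N}{\log\log N}\Big)^{1/r}\le k_r^*(N)\le C\,r(\log N)^{1/r},$$

where $c,C$ may depend on the fixed parameters. With no limit on rounds, the least number is $\Theta(\log\log N)$.

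**Remark 5.1.** The upper bound holds under pure DP. Without help, pure DP learning of thresholds on $N$ points needs $\Omega(\log N)$ records (Feldman and Xiao, 2015). At fixed $\alpha$ and $\epsilon$, $k$ statistics can therefore save $\Omega(k)$ records in one round and $2^{\Omega(k)}$ records adaptively. Theorem 4.1 matches this up to its logarithmic factor and the base of the exponential.

### 5.2 Whitening Unbounded Data

Let $\mathcal G(\kappa,\gamma)$ consist of the distributions $(1-t)\mathcal N(0,\Sigma)+tQ$ on $\mathbb R^d$, where $t\le\gamma$, $I\preceq\Sigma\preceq\kappa I$, and $Q$ is a finite mixture of such Gaussians. A procedure *whitens* this model if, for each member, it returns $\hat\Sigma$ with $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability at least $3/4$.

**Corollary 5.1 (Whitening).** Let $d\ge2$, $\kappa\ge10^4$ and $\gamma\in(0,1)$. A $\mu$-GDP assisted procedure that whitens $\mathcal G(\kappa,\gamma)$ satisfies

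$$d^2\log\kappa\le C\big(n^2\mu^2+W\log(2k/\gamma)\big).$$

This has three consequences for the approach of PMT.

* **The second moment has optimal size.** For $\gamma=1/\kappa$, the population second moment lies between $\Sigma/2$ and $2\Sigma$, so $d(d+1)/2$ statistics suffice. For fixed $d,n,\mu$ and large $\kappa$, every one-round procedure needs $cd^2$ statistics.

* **Fixed contamination defeats all population moments.** For any fixed $\gamma>0$, no finite $k$ and $n$ work for all $\kappa$.

* **A small public sample does more.** If $\gamma\le c/d$, a sample of $Cd$ public records is uncontaminated with high probability. By Gaussian covariance concentration, its second moment then whitens for every $\kappa$. In this regime the sample estimate used by PMT achieves what no finite list of exact population moments can.

## 6 Conclusion

Exact population expectations have a bounded value once the population may be slightly contaminated. That value grows almost linearly with the number of statistics requested together, and exponentially with the number requested adaptively. It does not grow with the domain. Finitely many expectations therefore leave agnostic private learnability unchanged, while a bounded number of public records extends it to all VC classes.

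Two questions remain. Under approximate DP, we have not treated queries that depend on the private sample; (4) does so for GDP. Our results also do not cover nonlinear summaries. Quantiles already suffice for thresholds, and it would be useful to know which small nonlinear summaries suffice for halfspaces.

## Appendix A. Useful Tools

For $\phi\in\mathbb R^\Theta$, put

$$\|\phi\|_\rho=\Big(\sum_\vartheta\rho(\vartheta)|\phi(\vartheta)|^{1/2}\Big)^2.$$

This function is continuous, absolutely homogeneous and positive away from zero. Its square root is subadditive.

**Lemma A.1 (Stable perturbation).** The vector $Z$ in (1) has a continuous density on $\mathbb R^\Theta$. Its mass $|Z|$ has the law of $\sigma/G^2$, and

$$|\mathbb E e^{i\langle\phi,Z\rangle}|=\exp\big(-\sqrt{\sigma\|\phi\|_\rho}\big).$$

Moreover, $Z$ can be written as $\sum_{(w,\vartheta)\in\Pi}we_\vartheta$, where $\Pi$ is a Poisson process on $(0,\infty)\times\Theta$ with intensity $\nu(dw)\rho(d\vartheta)$ and $\nu(dw)=\sqrt{\sigma/(2\pi)}\,w^{-3/2}dw$.

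*Proof.* The Lévy variable $1/G^2$ has a continuous density on $\mathbb R$. Its Laplace transform is $e^{-\sqrt{2s}}$, and its characteristic function has modulus $e^{-\sqrt{|s|}}$. Independence gives the first three claims. The last follows from $\int(1-e^{-sw})\nu(dw)=\sqrt{2\sigma s}$. ∎

**Lemma A.2 (Mecke formula; Last and Penrose, 2017, Theorem 4.1).** For measurable $f\ge0$,

$$\mathbb E\sum_{(w,\vartheta)\in\Pi}f(w,\vartheta,Z)=\iint\mathbb E f(w,\vartheta,Z+we_\vartheta)\,\nu(dw)\rho(d\vartheta).$$

**Lemma A.3 (Privacy facts).**

1. If $A$ is $\mu$-GDP, then for all datasets $S,S_0$ of size $n$,
$$\mathbb P(A(S)\in O)\le e^{n^2\mu^2/2}\,\mathbb P(A(S_0)\in O)^{1/2}.$$
2. If two laws satisfy the $(\epsilon,\delta)$ inequality in both directions, each can be changed by at most $\delta$ in total variation so that they satisfy it with $\delta=0$.
3. An $(\epsilon,0)$-DP mechanism is $2\epsilon$-GDP.

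The first fact follows from group privacy, which gives the parameter $n\mu$, and the Cauchy–Schwarz inequality for the Gaussian likelihood ratio. The second is Lemma 3.17 of Dwork and Roth (2014). The third follows from the exact conversion $\mu=2\Phi^{-1}(e^\epsilon/(1+e^\epsilon))$. See Dong, Roth and Su (2022) for group privacy and the trade-off function of pure DP.

## Appendix B. Proofs of the Main Theorems

### B.1 Proof of Theorem 3.1

Discard indices of prior probability zero. Split indices into identical copies, if necessary, so that $|\Theta|\ge k+1$; the bound for an original index follows by averaging over its copies. Let $Z$ be as in (1), with $\sigma=\gamma\eta^2/4$. By Lemma A.1,

$$\mathbb P(|Z|>\gamma)=\mathbb P(|G|<\eta/2)\le\eta/2.$$

Put $Q=\sum_\vartheta Z_\vartheta P_\vartheta/|Z|$. Put $t=|Z|/(1+|Z|)$ if $|Z|\le\gamma$, and $t=0$ otherwise.

Associate with a query $\phi$ the vector $\bar\phi=(\mathbb E_{P_\vartheta}\phi)_\vartheta$. On $\{|Z|\le\gamma\}$, its answer is

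$$\frac{\langle\bar\phi,e_\theta+Z\rangle}{\langle\mathbf 1,e_\theta+Z\rangle}.$$

For fixed coins, the transcript is thus a function of $k+1$ linear measurements, with $\mathbf 1$ added to the first round. We define the ratio as zero when its denominator vanishes.

Apply Lemma 3.1 with failure probability $\eta/2$. Its exponent is at most $W$, since $3+2k_1\le2(1+2k_1)$. Its base is

$$\frac{2048(k+1)^4}{\gamma\eta^4}\le\frac{(14k/\eta)^4}{\gamma}.$$

Take $\mathcal E=\mathcal E_0\cap\{|Z|\le\gamma\}$ and integrate over the coins. ∎

### B.2 Proof of Theorem 3.2

**1. Scaling.** Draw independent standard exponential variables $\xi_x$ and put $z_x=P(x)/\xi_x$. Every linear form in $z$ is an expectation under $P$, so it can be queried. The maximizer $x^*$ of $z$ has law $P$, and $\tau=1/z_{x^*}$ is standard exponential. It suffices to find $x^*$ with probability $1-\eta$.

Given $(x^*,\tau)$, the other variables $1/z_x-\tau$ are independent exponentials with rates $P(x)$. Hence

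$$\mathbb E\sum_{x\ne x^*}\frac{z_x^2}{z_{x^*}^2}\le\mathbb E\Big[\tau^2\int_0^\infty\frac{ds}{(\tau+s)^2}\Big]=1.$$

For the same reason, some other $z_x$ exceeds $z_{x^*}/(1+g)$ with probability at most $\mathbb E[g\tau]=g$. Take $g=\eta/5$.

The strategy will use only ratios and comparisons, so we rescale to $z_{x^*}=1$. Except with probability $2\eta/5$,

$$\sum_xz_x^2\le1+5/\eta,\qquad\max_{x\ne x^*}z_x\le1-g/2.$$

**2. Buckets.** Assign the points independently and uniformly to $b$ buckets, and give them independent random signs. Let $V_j$ be the sum of $z_x^2$ over bucket $j$, omitting its largest entry. Then $V_j^2$ is at most the sum of $z_x^2z_{x'}^2$ over ordered pairs of distinct points in that bucket. Therefore

$$\mathbb E\sum_jV_j^2\le(1+5/\eta)^2/b.$$

The signed sum over bucket $j$, again omitting its largest entry, has conditional fourth moment at most $3V_j^2$.

Put $s_0=\min\{\eta/100,(8\pi e)^{-4}\}$. For $b$ large in terms of $\eta$, Markov's inequality shows that, except with probability $\eta/5$, all $V_j\le s_0^2$ and all these signed sums have modulus below $g/4$. The bucket of $x^*$ then has the largest full signed sum in modulus.

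We run the next step in all buckets in parallel. Its first round supplies the signed sums that identify this bucket.

**3. Refinement.** Let $q=8\lceil(\log N)^{1/r}\rceil$. Suppose that the current candidate set contains $x^*$, and that its other members have $\sum z_x^2\le s^2$, where $s\le s_0$. Draw fresh signs $\varepsilon_x$ and independent uniform vectors $U_x\in[0,1]^q$. Query the sums over the candidate set

$$y_0=\sum\varepsilon_xz_x,\qquad y=\sum\varepsilon_xz_xU_x.$$

Keep the candidates with $\|U_x-y/y_0\|_2\le\sqrt{qs}$, and keep none if $y_0=0$.

We have $\mathbb E\|y-y_0U_{x^*}\|_2^2\le qs^2$ and $\mathbb P(|y_0|<1/2)\le4s^2$. So $x^*$ is kept except with probability $8s$. If it is kept, every survivor satisfies $\|U_x-U_{x^*}\|_2\le2\sqrt{qs}$. By the volume of a Euclidean ball, a given $x\ne x^*$ satisfies this inequality with probability at most

$$(8\pi es)^{q/2}\le s^{3q/8}.$$

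By Markov's inequality, except with further probability $2s^{q/8}\le2s$, both the number of other candidates and their sum of squares shrink by the factor $s^{q/4}$. We may then replace $s$ by $s^{1+q/8}$.

**4. Conclusion.** After $r$ rounds the parameter is $s_r=s_0^{(1+q/8)^r}$. The number of other candidates is at most $N(s_r/s_0)^2<1$. The failure probabilities in Step 3 sum to at most $20s_0\le\eta/5$. The strategy uses $br(q+1)$ queries. ∎

### B.3 Proof of Theorem 4.1

Put $\eta=\alpha/5$ and $\gamma=\eta/n$. Fix a finitely supported prior on $\mathcal P$, and take $\Lambda$ and $B$ from Theorem 3.1. Then $\log(B/\eta)\le CL$. Run Algorithm 1 with $J_0=B/\eta$.

**1. Contamination.** Let $t\le\gamma$, and let $Q$ be a mixture of the support of the prior. Closure under mixing gives a $P'\in\mathcal P$ that has the same statistics as $(1-t)P_\theta+tQ$ and is within total variation $\gamma$ of $P_\theta$. Their $n$-fold products are within $\eta$, and excess risks under the two distributions differ by at most $2\gamma$.

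Call an output *good* if its excess risk under $P_\theta$ is at most $1.4\alpha$. With the contaminated transcript and $S\sim P_\theta^n$, the mechanism $A$ gives a good output with probability at least $1-\alpha-\eta$.

**2. Guessing.** Let $p=p(\theta,S)$ be the probability of a good output when $T\sim\Lambda$. Given $\theta$, the sample $S$ is independent of the contaminated transcript and of $\mathcal E$. Hence (2) gives

$$\mathbb E\min\{1,Bp\}\ge1-\alpha-2\eta.$$

Given $(\theta,S)$, at least one of the $J$ trials is good with probability at least

$$\frac{J_0p}{1+J_0p}=\frac{Bp}{\eta+Bp}\ge\frac{\min\{1,Bp\}}{1+\eta}.$$

So some trial is good with probability at least $1-\alpha-3\eta$.

**3. Selection.** The outputs $h_j$ are independent of $S_1$. By Hoeffding's inequality and the Laplace tail, the expected number of scores that differ from the true risk by more than $0.3\alpha$ is at most

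$$J_0\big(2e^{-2n_1(0.15\alpha)^2}+e^{-0.15\alpha\epsilon n_1}\big).$$

This is at most $\eta$ for $n_1=\lceil CL(\alpha^{-2}+(\alpha\epsilon)^{-1})\rceil$. The selected output then has excess risk at most $2\alpha$ with probability at least $1-2\alpha$, averaged over the prior.

**4. Privacy.** First let $\delta=0$. The two samples are disjoint, so one trial, consisting of an output and its score, is $(\epsilon,0)$-DP. Let $f(o)$ be its density at $o$, and let $b(o)$ be the probability of a smaller score. Ties have probability zero. With $\lambda=1/J_0$, the selected trial has density

$$\sum_{j\ge1}\lambda(1-\lambda)^{j-1}j\,f(o)(1-b(o))^{j-1}=\frac{\lambda f(o)}{(\lambda+(1-\lambda)b(o))^2}.$$

Between neighbors, $f$ and $b$ each change by a factor of at most $e^\epsilon$. This gives $(3\epsilon,0)$-DP.

For $\delta>0$, the same argument covers neighbors that differ in $S_1$. For neighbors that differ in $S$, apply Lemma A.3(2) to the two laws of $h_j$. Making this replacement in every trial changes each final law by at most $J_0\delta$ in total variation. Thus the algorithm is $(3\epsilon,(1+e^{3\epsilon})J_0\delta)$-DP.

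**5. GDP.** Use $J=\lceil B/\eta\rceil$ trials, each with its own training and validation samples. Give the scores Gaussian noise of standard deviation $1/(\mu n_1)$. Each record is used once, so the algorithm is $\mu$-GDP.

Step 2 holds with $p$ averaged over $S$, because $1-(1-p)^J\ge Jp/(1+Jp)$. Step 3 holds with the Gaussian tail and $\mu$ in place of $\epsilon$. The total sample size is $J(n+n_1)\le e^{CL}/\mu$.

**6. Removing the prior.** The sample sizes and privacy parameters above do not depend on the prior. The mechanisms between the given finite sets that satisfy these parameters form a compact convex set. For GDP this holds because GDP is an intersection of $(\epsilon,\delta)$ constraints.

For each $P$, the success probability is linear in the mechanism. The minimax theorem therefore gives a $2\alpha$-accurate mechanism for every finite subset of $\mathcal P$. The finite intersection property gives one for all of $\mathcal P$. ∎

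### B.4 Proof of Theorem 4.2

Statement 3 implies the other two by Theorem 2.1(2).

Assume statement 1 or 2, and take $\alpha=1/32$ and $\epsilon=1/30$. Restrict to any finite set of covariates, with all binary functions on it as outputs. Both models are closed under mixing. Theorem 4.1 gives a $1/16$-accurate $(0.1,\delta')$-DP learner without public information, with

$$n'=n+O(\log n),\qquad\delta'=n^{O(1)}\delta_n.$$

The constants depend only on $k$. Fix $n$ so large that $\delta'\le c/(n'^2\log n')$. Theorem 2.1(1) bounds the Littlestone dimension of every finite restriction by the same number. A tree of finite depth uses finitely many points, so $\operatorname{Ldim}(H)<\infty$. ∎

### B.5 Proof of Theorem 5.1

Fix a dataset $S_0$ of size $n$.

**1. Bound (3).** Put $f(\theta,T)=\mathbb P(A(T,S_0)\in O_\theta)$, with the probability taken over the coins of $A$. For every fixed $T$, its mean under $\rho$ is at most $p$. By Lemma A.3(1), the success probability given $(\theta,T)$ is at most $e^{n^2\mu^2/2}\sqrt{f(\theta,T)}$, whatever the private sample.

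Apply Theorem 3.1 with $\eta=1/4$. By the Cauchy–Schwarz inequality and (2),

$$\tfrac12\le e^{n^2\mu^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal E}\sqrt f\,\big]\le e^{n^2\mu^2/2}\sqrt{Bp}.$$

Taking logarithms gives (3).

**2. Bound (4).** Run the whole procedure on $S_0$. It is now a query strategy whose output is a function of its transcript. By Lemma A.3(1), it succeeds on every permitted population with probability at least $\frac9{16}e^{-n^2\mu^2}$.

Apply Theorem 3.1 with $\eta=\frac14e^{-n^2\mu^2}$. Then $2\eta\le\eta+Bp$. Hence $\log(1/p)\le\log(B/\eta)$, which gives (4). ∎

### B.6 Proof of Theorem 5.2

**1. Bound (5).** Take a Littlestone tree of depth $D$. Let $\theta$ be a uniformly random root-to-leaf path, and let $P_\theta$ be uniform on its $D$ labeled examples. Let $O_\theta$ contain the classifiers with error at most $1/4$ under $P_\theta$. A fixed classifier makes a $\operatorname{Binomial}(D,1/2)$ number of mistakes along the path, so we may take $p=e^{-D/8}$.

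Label the covariates of $Q$ by a member of $H$ consistent with the path. For $t\le1/2$, error at most $1/8$ under the resulting mixture implies membership in $O_\theta$. Apply (3) with $\gamma=1/2$.

**2. Lower bounds for halfspaces.** Halfspaces contain the thresholds in the first coordinate, so their Littlestone dimension is at least $\lfloor\log_2N\rfloor$. For large $N$, (5) gives

$$W\log(2k)\ge c\log N.$$

Since $W\le3^k$, this yields $k=\Omega(\log\log N)$.

With at most $r$ rounds, the arithmetic–geometric mean inequality gives $W\le(1+2k/r)^r$. We may assume $k\le\log N$, as otherwise the claim is immediate. Then

$$1+2k/r\ge(c\log N/\log\log N)^{1/r}.$$

For $r\le\log\log N$ and large $N$, the right side is at least $e^{1/2}$. Subtracting $1$ therefore loses only a constant factor.

**3. Upper bounds.** Halfspaces have VC dimension at most $d+1$. Use Theorem 2.1(3) with accuracy $\alpha/2$ and $\epsilon=\mu/2$, and let $m$ be its number of public records. This learner is $\mu$-GDP by Lemma A.3(3).

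Supply its public records by $m$ independent parallel runs of Theorem 3.2 on $N^d$ points, with $\eta=\alpha/(2m)$. The resulting procedure is $\alpha$-accurate and uses $O(r(\log N)^{1/r})$ queries. Taking $r=\lfloor\log\log N\rfloor$ gives $O(\log\log N)$. ∎

## Appendix C. Proofs of the Remaining Results

### C.1 Proof of Lemma 3.1

**1. Normalizing the measurements.** Process the measurement vectors $\phi_1,\dots,\phi_K$ in order, and let $V_{j-1}$ be the span of the first $j-1$. If $\phi_j\in V_{j-1}$, its answer is determined by the earlier ones. In that case, measure instead the first coordinate vector outside $V_{j-1}$. We may therefore assume that

$$c_j=\inf_{g\in V_{j-1}}\|\phi_j-g\|_\rho>0.$$

Let $g_j$ be the first rational combination of the earlier vectors, in a fixed enumeration, with $\|\phi_j-g_j\|_\rho\le2c_j$. This choice is measurable. The vector $\psi_j=(\phi_j-g_j)/c_j$ satisfies

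$$\|\psi_j\|_\rho\le2,\qquad\|\psi_j-g\|_\rho\ge1\quad(g\in V_{j-1}).\tag{6}$$

On input $v$, write $u_j(v)=\langle\psi_j,v\rangle$. The original answers are a fixed function of $u$. Every $u\in\mathbb R^K$ determines vectors $\psi_j^u$ satisfying (6), and $\psi_j^u$ depends only on the coordinates of $u$ from earlier rounds.

**2. Density for fixed measurements.** Let $\Psi$ have rows $\psi_1,\dots,\psi_j$ satisfying (6), and let

$$\mathcal U=\{\xi\in\mathbb R^j:\|\Psi^\top\xi\|_\rho\le1\}.$$

If $\xi,\xi'\in\mathcal U$, subadditivity of the square root gives $\|\Psi^\top(\xi-\xi')\|_\rho\le4$. If they also agree in all coordinates after $l$, then (6) gives $|\xi_l-\xi'_l|\le4$. Fubini's theorem yields $\operatorname{vol}(\mathcal U)\le4^j$.

By Fourier inversion and Lemma A.1, the density of $\Psi Z$ is at most

$$\frac1{(2\pi)^j}\int e^{-\sqrt{\sigma\|\Psi^\top\xi\|_\rho}}\,d\xi=\frac{\operatorname{vol}(\mathcal U)}{(2\pi\sigma)^j}\int_0^\infty s^{2j}e^{-s}\,ds\le\Big(\frac{4K^2}{\sigma}\Big)^j.\tag{7}$$

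**3. Density for adaptive measurements.** Fix any shift $v_0\in\mathbb R^\Theta$, and let $g$ be the continuous density of $v_0+Z$. For a matrix $\Psi$ as in Step 2, put

$$f_\Psi(u)=\det(\Psi\Psi^\top)^{-1/2}\int_{\{v:\Psi v=u\}}g,$$

where the integral uses Lebesgue measure on the affine subspace. This is a density of $\Psi(v_0+Z)$. It is lower semicontinuous by Fatou's lemma. The set on which it exceeds (7) is thus open and null, hence empty.

The first $j$ adaptive answers have density $u\mapsto f_{\Psi^u}(u)$, where $\Psi^u$ has rows $\psi_1^u,\dots,\psi_j^u$. To see this, note that the inputs producing given answers $u_1,\dots,u_l$ form an affine subspace on which $\psi_{l+1}$ is fixed. Fubini's theorem splits this subspace into parallel slices indexed by $u_{l+1}$. The Jacobian factor is the reciprocal of the Euclidean distance from $\psi_{l+1}$ to $V_l$. The product of these factors over $l<j$ is $\det(\Psi^u(\Psi^u)^\top)^{-1/2}$.

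Thus (7) also bounds the density of the adaptive answers, for every $v_0$.

**4. Comparison with a uniform guess.** Set $B_0=1$ and define

$$R_{i+1}=\Big(\frac{4KB_i}{\eta}\Big)^2,\qquad B_{i+1}=B_i\Big(\frac{8K^2R_{i+1}}{\sigma}\Big)^{K_{i+1}}.$$

Let $\mathcal B_i=\prod_{l\le i}[-R_l,R_l]^{K_l}$. Write $u^{(i)}$ for the normalized answers of the first $i$ rounds, and let $U$ be uniform on $\mathcal B_i$. The number $B_i$ is the density bound (7) times the volume of $\mathcal B_i$. So, for every shift $v_0$ and every measurable $f\ge0$,

$$\mathbb E\big[(f\mathbf 1_{\mathcal B_i})(u^{(i)}(v_0+Z))\big]\le B_i\,\mathbb E f(U).\tag{8}$$

For $i=0$ this is trivial.

**5. The answers stay in the box.** Consider one measurement $\psi$ in round $i+1$, and write $R=R_{i+1}$. By the Poisson representation of $Z$,

$$\mathbf 1\{|\langle\psi,e_\theta+Z\rangle|>R\}\le\min\Big\{1,\frac{|\psi(\theta)|}R\Big\}+\sum_{(w,\vartheta)\in\Pi}\min\Big\{1,\frac{w|\psi(\vartheta)|}R\Big\}.$$

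Multiply by $\mathbf 1\{u^{(i)}\in\mathcal B_i\}$ and take expectations.

For the first term, condition on $\theta$ and use (8) with $v_0=e_\theta$. Since $\min\{1,s\}\le\sqrt s$, its contribution is at most

$$B_i\,\mathbb E_U\sum_\theta\rho(\theta)\sqrt{|\psi^U(\theta)|/R}\le B_i\sqrt{2/R},$$

where the last step uses (6).

For the sum, condition on $\theta$ and apply Lemma A.2. It replaces the input by $e_\theta+we_\vartheta+Z$, so (8) applies with $v_0=e_\theta+we_\vartheta$. For $s\ge0$,

$$\int_0^\infty\min\{1,sw\}\,w^{-3/2}\,dw=4\sqrt s.$$

The contribution of the sum is therefore at most

$$B_i\,\mathbb E_U\iint\min\Big\{1,\frac{w|\psi^U(\vartheta)|}R\Big\}\nu(dw)\rho(d\vartheta)\le4\sqrt{\frac\sigma{2\pi}}\;B_i\sqrt{\frac2R}.$$

As $\sigma\le1$, the two contributions total at most $4B_i/\sqrt R=\eta/K$. Sum over the $K$ measurements, considering the first round in which the box is left. The event $\mathcal E_0=\{u^{(r)}\in\mathcal B_r\}$ has probability at least $1-\eta$.

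**6. Solving the recursion.** Put $a=128K^4/(\sigma\eta^2)$. Then $B_{i+1}=B_i(aB_i^2)^{K_{i+1}}$, or equivalently

$$aB_{i+1}^2=(aB_i^2)^{1+2K_{i+1}}.$$

Hence $B_r=a^{(\prod_i(1+2K_i)-1)/2}$. Let $\Lambda$ be the law of the answers decoded from a uniform point of $\mathcal B_r$. Inequality (8), with $i=r$ and $v_0=e_\theta$, proves the lemma. ∎

### C.2 Proof of Corollary 4.1

On every finite set of covariates, the logistic model is closed under mixing. Suppose that the problem were learnable. The argument of B.4 would give a $1/16$-accurate private learner for each such restriction, with sample size and privacy parameters independent of the set.

Every distribution on that set that is realizable by a threshold is a limit of logistic distributions. The records and outputs are finite, so the accuracy guarantee passes to the limit. Thresholds on $N$ points have Littlestone dimension at least $\lfloor\log_2N\rfloor$. For large $N$ this contradicts Theorem 2.1(1). ∎

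### C.3 Proof of Proposition 4.1

**1. Few records.** If $m\le k$, Newton's identities recover the public covariates from their power sums. Apply Theorem 2.1(3).

**2. Many records.** Let $P$ be realizable by a threshold $\mathbf 1\{x\le\theta\}$ on $\{1,\dots,N\}$. Move each point $i$ to $\zeta i$, where $0<\zeta N<1/2$. Mix the result equally with the uniform distribution on $[1/2,1]$, labeled $0$. The mixture is realizable.

Except with probability $e^{-m/8}\le e^{-5}$, at least $k$ public records come from the uniform part. Given their number, their first $k$ power sums have a joint density, because the relevant Jacobian is a nonzero multiple of a Vandermonde determinant. The other records shift each power sum by at most $m\zeta N$.

Translation is continuous in $L^1$. For small $\zeta$, the law of the published moments is therefore within total variation $0.01$ of their law with the other records placed at zero. This holds uniformly in $P$, and the latter law does not depend on $P$.

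A learner with no public information can draw the moments from this law. It can also simulate the private mixture sample, by rescaling each record and replacing it with a fresh uniform record with probability $1/2$. This preserves privacy.

Its error under $P$ is at most $1/20$ with probability at least $1-1/40-0.01>15/16$. Its sample size does not depend on $N$, which contradicts Theorem 2.1(1). ∎

### C.4 Proof of Corollary 5.1

Put $R=\kappa^{1/4}-1\ge9$. For a $\lceil d/2\rceil\times\lfloor d/2\rfloor$ matrix $M$ with operator norm at most $R$, define

$$\Gamma_M=\begin{pmatrix}I&0\\M&I\end{pmatrix},\qquad\Sigma_M=\sqrt\kappa\,\Gamma_M\Gamma_M^\top.$$

Both $\Gamma_M$ and its inverse have norm at most $1+R$. Hence $I\preceq\Sigma_M\preceq\kappa I$.

If one matrix is within a factor $2$ of both $\Sigma_M$ and $\Sigma_{M'}$, then $\Sigma_{M'}\preceq4\Sigma_M$. This implies

$$\|M'-M\|\le\|\Gamma_M^{-1}\Gamma_{M'}\|\le2.$$

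By volume comparison, a maximal $3$-separated subset of the operator-norm ball of radius $R$ has at least $(R/3)^{\lfloor d^2/4\rfloor}$ members. The corresponding sets of valid outputs are disjoint. For the uniform prior on these Gaussians, $\log(1/p)\ge cd^2\log\kappa$. Inequality (3) completes the proof. ∎
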